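# Exact minimax estimation of the community eigenvector in sparse multi-layer networks by a regularized debiased Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased sum of squared adjacency matrices is a standard tool for community detection in multi-layer networks. Existing guarantees do not show how much information squaring loses, or how the sum should be regularized. We study both questions in the multi-layer degree-corrected stochastic block model with bounded expected degrees and any fixed number $T$ of layers. We determine the exact asymptotic minimax risk for estimating the leading community eigenvector, over all models with a given signal eigenvalue and any number of communities. The risk is attained by a regularized debiased Laplacian in which each common neighbour is weighted by the inverse of its regularized degree. The regularizer is chosen from the data. The matching lower bound covers all estimators, including those that know the parameters and have unlimited computing time. In this class of models, the familiar requirement that layer degrees be of order $T^{-1/2}$ is therefore information-theoretic, and we find its exact constant. We also show that optimality forces the weights, the regularizer and the normalization exponent $1/2$, and we estimate the number of communities consistently.

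## 1. Introduction

A multi-layer network records several kinds of relations among the same nodes, such as trade in different products or contacts on different platforms. Community detection looks for groups of nodes that connect in similar ways. Individual layers may be too sparse to reveal these groups. Adding the layers may also fail, because assortative and disassortative patterns cancel.

Lei and Lin (2023) avoid cancellation by summing the squared adjacency matrices and deleting the diagonal. With $n$ nodes and $T$ layers of average degree $d$, their guarantee requires $Td^2\gtrsim\log(n+T)$. For two communities, Lei et al. (2024) show that the scaling $d\approx T^{-1/2}$ is a computational barrier under the low-degree conjecture, and that it is not a statistical one.

In single-layer networks, sparsity is commonly handled by the regularized Laplacian (Qin and Rohe, 2013) or the related Bethe–Hessian (Saade et al., 2014). Qing (2024) applies regularization to the debiased sum of squares and obtains the method RDSoS. Its stated error bound equals that of the unregularized method, and the paper asks whether there is an optimal power $\beta$ for the degree normalization. Table 1 lists the closest results.

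**Table 1.** Literature summary.

| References | Setting | Result |
|---|---|---|
| Zhang and Zhou (2016) | One layer, growing degree | Minimax error exponent |
| Ali and Couillet (2018); Ke and Wang (2022) | One layer, growing degree | Choice of normalization exponent |
| Dall'Amico et al. (2020) | One layer, bounded degree | Signal-dependent regularizer, with proof sketches |
| Stephan and Zhu (2025); Dong and McKenzie (2026a,b) | One layer, bounded degree | Bethe–Hessian outliers and weak recovery |
| Florescu and Perkins (2016) | Bipartite graphs | Sharp detection threshold |
| Stephan and Zhu (2024); Fernandez et al. (2026) | Long matrices; hypergraphs | Weak recovery by non-backtracking operators |
| Lei and Lin (2023); Qing (2024) | Multi-layer | Consistency above a logarithmic threshold |
| This work | Multi-layer, bounded degree | Exact minimax risk and an estimator attaining it |

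These results leave a basic question open: how accurately can the communities of a sparse multi-layer network be estimated, and can a sum of squares reach that accuracy? Our contributions are as follows.

1. We determine the minimax risk for the leading community eigenvector exactly, at every signal strength (Theorem 3). To our knowledge this is new even for one layer.
2. We give a weighted version of RDSoS that attains this risk without knowing the model parameters (Theorem 2).
3. We answer the question about $\beta$ in the bounded-degree regime. The optimal accuracy requires $\beta=1/2$ together with our weights (Theorem 4 and Corollary 2).
4. We estimate the number of communities from the same matrix (Corollary 3).

We write $M'$ for a transpose, $J$ for an all-ones matrix and $\lambda_k$ for the $k$-th largest eigenvalue. The angle between two vectors enters through $\cos^2(z,\sigma)$ and $\sin^2(z,\sigma)$. Limits are taken in probability as $n\to\infty$ with all parameters fixed, and "whp" means with probability tending to one. Constants $C$ do not depend on $n$.

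## 2. Multi-layer degree-corrected stochastic block model

Fix $T\ge1$, $d>0$ and a bounded positive random variable $\theta$ with mean 1. Set
$$\Phi=\mathbb E\theta^2,\qquad c=Td^2\Phi^2 .$$

**Definition 1 (MLDCSBM).** A model consists of an integer $K$, a positive probability vector $\pi\in\mathbb R^K$, and symmetric nonnegative matrices $B_1,\dots,B_T$ with $B_l\pi=\mathbf 1$. Draw labels $\ell(i)\sim\pi$ and copies $\theta(i)$ of $\theta$, all independently. Given these, draw independently, for $i<j$ and $l\in[T]$,
$$A_l(i,j)=A_l(j,i)\sim\mathrm{Bernoulli}(\Omega_l(i,j)),\qquad \Omega_l(i,j)=\frac dn\,\theta(i)\theta(j)B_l(\ell(i),\ell(j)).$$
The diagonals of the $A_l$ are zero.

The condition $B_l\pi=\mathbf 1$ says that degrees alone carry no information about communities. The matrices $B_l$ may be indefinite and need not commute. Define
$$P_l=B_l\,\mathrm{diag}(\pi),\qquad P=\frac1T\sum_{l\in[T]}P_l^2 .$$
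The matrix $P$ has eigenvalues $1=w_1\ge\dots\ge w_K\ge0$ and eigenfunctions $\phi_1=1,\phi_2,\dots,\phi_K$ that are orthonormal in $L^2(\pi)$.

We call $\sigma_k=(\phi_k(\ell(i)))_{i\in[n]}$ the $k$-th *community eigenvector*. Asymptotically, these are the eigenvectors of the row-normalized population matrix $\sum_l\Omega_l^2$. Together they determine the partition. The leading nonconstant one is $\sigma_2$.

### 2.1. The W-RDSoS algorithm

Let $d_l(m)$ be the degree of node $m$ in layer $l$. For $\tau>0$, let $W_\tau$ have zero diagonal and off-diagonal entries
$$W_\tau(i,j)=\sum_{l\in[T]}\sum_{m\in[n]}\frac{A_l(i,m)A_l(m,j)}{\tau+d_l(m)} .$$
Our Laplacian is
$$L_\tau=D_\tau^{-1/2}W_\tau D_\tau^{-1/2},\qquad D_\tau=\tau I+\mathrm{diag}(W_\tau\mathbf 1).$$
Removing the denominators gives the matrix used in RDSoS. Throughout, we write
$$r=\frac1{1+\tau},\qquad H_\tau=\frac{D_\tau-(1+\tau)W_\tau}{\tau}.$$
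Eigenvalues of $L_\tau$ above $r$ correspond to negative directions of $H_\tau$.

To explain the weights, call the set of neighbours of one node in one layer a *star*. The nonempty stars form a hypergraph on $[n]$, and $\mathrm{dist}$ denotes distance in this hypergraph.

**Lemma 1.** For a star $e$, let $\Sigma_e=(1-r)I+rJ$ be indexed by its members. Then
$$x'H_\tau x=\|x\|^2+\sum_e x_e'(\Sigma_e^{-1}-I)x_e. \tag{1}$$
On a locally finite hypertree, $\sum_jH_\tau(i,j)\,r^{\mathrm{dist}(j,k)}=\mathbb 1(i=k)$.

The entries of $\sigma_k$ have local covariance $w_k^{\mathrm{dist}}$. Thus $H_\tau$ is their local inverse covariance when $\tau$ equals
$$\tau_k^*=1/w_k-1 .$$
The algorithm locates this value as the point where the $k$-th eigenvalue rises above $r$.

**Algorithm 1: W-RDSoS (weighted RDSoS).** The input is $\{A_l\}$ and a tolerance $\varepsilon>0$.

1. Compute $L_\tau$ for $\tau\in\{\varepsilon,2\varepsilon,\dots\}\cap(0,1/\varepsilon]$.
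2. Let $\hat\tau_k$ be the smallest grid point with $\lambda_k(L_\tau)>r+\varepsilon$. Let $\hat K$ be the largest $k$ for which it exists, or 1 if there is none.
3. At $\tau=\hat\tau_k$, multiply the $k$-th eigenvector of $L_\tau$ by $D_\tau^{-1/2}$ and scale it to length $\sqrt n$. Call the result $z_k$. If $\hat\tau_k$ does not exist, set $z_k=\mathbf 1$.
4. Run K-means with $\hat K$ clusters on the rows of $[z_2,\dots,z_{\hat K}]$.

**Remark 1.** Algebraically, $H_\tau$ is the hypergraph Bethe–Hessian (Fernandez et al., 2026; Li et al., 2026) applied to the stars. Our stars are dependent, because each edge enters two of them. The tuning rule follows Dall'Amico et al. (2020), and for $T=1$ the value $\tau_k^*$ is the one they proposed. Zhang and Mondelli (2024) use a related two-sided normalization for dense Gaussian matrices.

### 2.2. Accuracy of W-RDSoS in MLDCSBM

The accuracy is described by a random hypertree $\mathcal T$ with root $o$. Let $\theta^*$ have the size-biased law of $\theta$.

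- The root carries a copy of $\theta$, and every other node carries a copy of $\theta^*$.
- A node $i$ has $\mathrm{Poisson}(Td\,\theta(i))$ child stars.
- Each child star has $\mathrm{Poisson}(d\theta^*)$ child nodes, using a fresh copy of $\theta^*$.

For $w\in(0,1)$, set $\gamma_i^R=\infty$ for nodes at depth $R$. Going towards the root, define
$$\gamma_i^R=\sum_{e\text{ child of }i}h\Big(\sum_{j\text{ child of }e}h(\gamma_j^R)\Big),\qquad h(x)=\frac{wx}{1+(1-w)x}. \tag{2}$$
These values decrease to limits $\gamma_i$ as $R\to\infty$. Put
$$q(w)=\mathbb E\,\frac{\gamma_o}{1+\gamma_o}.$$

**Lemma 2.** If $cw^2\le1$, then $q(w)=0$. If $cw^2>1$, then
$$q(w)\ge\mathbb E\frac{\theta}{\theta+b}>0,\qquad b=\frac{(dw+1/\Phi)\,\mathbb E\theta^3}{cw^2-1}.$$

At bounded degree, $L_\tau$ is not close to its population version. The next inequality takes the place of a concentration bound. Let $\Theta=\mathrm{diag}(\theta(i))$ and $\Pi x=n^{-1/2}(\sigma_k'\Theta x)_{k\in[K]}$.

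**Lemma 3.** For each $\tau>0$ there is $C$ such that, for every $\delta>0$, whp
$$x'H_\tau x\ge-C\|\Pi x\|\,\|x\|-\delta\|x\|^2\qquad\text{for all }x\in\mathbb R^n .$$

**Theorem 1.** For every $\tau>0$, $\lambda_{K+1}(L_\tau)\le r+o(1)$. If also $cr^2>1$, then for $k\in[K]$:

- (a) if $w_k\le r$, then $\lambda_k(L_\tau)\le r+o(1)$;
- (b) if $w_k>r$, then $\lambda_k(L_\tau)\to\varrho(\tau,w_k)>r$, where $\varrho(\tau,\cdot)$ is strictly increasing on $(r,1]$.

**Theorem 2.** Let $w\in(0,1)$ satisfy $cw^2>1$, and let $\delta>0$. There is $\varepsilon_0>0$, depending only on $\delta,w,T,d$ and the law of $\theta$, with the following property. For every $\varepsilon<\varepsilon_0$ and every model in which $w_k=w$ is a simple eigenvalue, whp
$$|\hat\tau_k-\tau_k^*|\le\delta,\qquad |\cos^2(z_k,\sigma_k)-q(w)|\le\delta .$$

The limiting accuracy depends on $K$, $\pi$ and the connectivity matrices only through the single number $w_k$.

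## 3. Optimality of W-RDSoS

### 3.1. The minimax risk

Let $\mathfrak M(w)$ be the set of all models, with any $K$, in which $w_2=w$ is a simple eigenvalue. An estimator is any sequence of nonzero vectors $z\in\mathbb R^n$ computed from all $T$ layers. The following is our main result.

**Theorem 3.** For every $T\ge1$, $d>0$ and $w\in(0,1)$,
$$\inf_{z}\ \sup_{\mathfrak M(w)}\ \limsup_{n\to\infty}\ \mathbb E\sin^2(z,\sigma_2)=1-q(w).$$
W-RDSoS attains this value as $\varepsilon\to0$. Moreover, for each $\delta>0$ there is one model in $\mathfrak M(w)$ in which every estimator satisfies $\cos^2(z,\sigma_2)\le q(w)+\delta$ whp, even if it is given the model parameters and all the $\theta(i)$.

A sum of squares ignores which node and which layer produced a common neighbour. Theorem 3 shows that, in the worst case over $\mathfrak M(w)$, this costs nothing. The threshold is already sharp when $\sigma_2$ is an ordinary bisection.

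**Corollary 1.** There is a model in $\mathfrak M(w)$ with $K\le2^{T+1}$ and $\sigma_2\in\{\pm1\}^n$ in which every estimator has $\cos^2(z,\sigma_2)\to0$ whenever
$$d<\frac1{w\Phi\sqrt T}.$$
Under the reverse strict inequality, W-RDSoS with small $\varepsilon$ keeps $\cos^2(z_2,\sigma_2)$ bounded away from zero whp, in every model of $\mathfrak M(w)$.

In the least favourable models, each node has one shared attribute and one private attribute per layer. An edge couples the shared attribute of each endpoint to the private attribute of the other. Information about the shared attribute then travels only through common neighbours. This places a bipartite structure like that of Florescu and Perkins (2016) inside an undirected multi-layer network. We make the attributes nearly Gaussian so that linear prediction is optimal, as in Pinsker (1980).

These models have a number of communities exponential in $T$. There is thus no conflict with the two-community result of Lei et al. (2024).

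### 3.2. Choice of the weights and of $\beta$

Among spectral methods built from the stars, $q$ is optimal in each individual model.

Call a symmetric matrix $M$ *local* if, for a fixed $R$, it vanishes at distances above $R$, and each entry is a fixed function of the radius-$R$ neighbourhood of its two indices in the hypergraph of stars. This function must be bounded by a polynomial in the size of the neighbourhood. The hypergraph does not record the layers or centres of the stars.

Call $z$, with $\|z\|^2=n$, a *local spectral estimator* if some local $M$ satisfies
$$\|Mz\|_1=o(n),\qquad \lim_{\eta\to0}\limsup_{n\to\infty}\frac1n\mathbb E\,\#\{j:|\lambda_j(M)|\le\eta\}=0 .$$
This includes eigenvectors and generalized eigenvectors with convergent eigenvalues. The second condition excludes degenerate cases such as $M=0$.

**Theorem 4.** In any model with $w_k\in(0,1)$, every local spectral estimator satisfies $\cos^2(z,\sigma_k)\le q(w_k)+o(1)$.

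For a bounded positive function $g$, let $S^g$ be the debiased sum of squares in which a common neighbour of degree $j$ has weight $g(j)$. Let $D^g=\mathrm{diag}(S^g\mathbf 1)$. Normalizing $S^g$ on both sides by $(sI+D^g)^{-\beta}$, with $s,\beta\ge0$, leads to the eigenvector equation $Mz=0$ for
$$M=S^g-\mu\,(sI+D^g)^{2\beta}. \tag{3}$$

**Corollary 2.** Suppose that a local spectral estimator with $M$ as in (3) satisfies $\cos^2(z,\sigma_k)\to q(w_k)>0$. Then, for some $\kappa>0$,
$$g(j)=\frac{\kappa}{\tau_k^*+j}\quad(j\ge2),\qquad\beta=\frac12,\qquad s=\kappa\tau_k^* .$$

In particular, no exponent and no regularizer let the unweighted sum of squares reach $q$. With the right weights, $\beta=1/2$ is the only choice.

## 4. Estimating the number of communities in multi-layer networks

**Corollary 3.** For every $\varepsilon>0$, whp $\hat K\le K$. If $cw_K^2>1$ and $\varepsilon$ is small enough, then whp $\hat K=K$.

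No assortativity is needed, and every layer may lack a giant component.

## 5. Conclusion

### 5.1. Key findings

A regularized debiased Laplacian, with common neighbours weighted by inverse regularized degree, is exactly minimax for the leading community eigenvector. Its risk is given by the recursion (2). The risk is below one precisely when $Td^2\Phi^2w^2>1$.

### 5.2. Limitations and future work

The number of layers is arbitrary but fixed as $n\to\infty$. Expected degrees are equal across layers and communities. In Theorem 3 the supremum is taken after the limit and ranges over all $K$, so nonlinear methods may do better when $K$ is known to be small. Our loss is the eigenvector angle, and the exact minimax misclassification rate remains open. The results are asymptotic, and we report no numerical experiments.

## Appendix A. Proofs

Let $G$ be the union of the layers, with edges marked by layer and nodes marked by $t_i=(\ell(i),\theta(i))$. A *local function* assigns to each node a function of its marked ball of a fixed radius.

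The standard exploration couples the balls around two given nodes, whp, to independent multi-type Galton–Watson trees. Ball sizes have bounded moments of every order (see Bollobás et al., 2007). Hence the empirical mean of a polynomially bounded local function converges to its expectation at the root. We write $\langle f,g\rangle=\mathbb Ef_o'g_o$ for functions on this limit.

The limiting hypertree of stars, without layer and community marks, is $\mathcal T$. Since $B_l\pi=\mathbf 1$, the stars have independent uniform layers given $\mathcal T$. Labels cross a star of layer $l$ with transition matrix $P_l^2$. Averaging over layers gives
$$\mathbb E[\sigma_k(i)\sigma_{\tilde k}(j)\mid\mathcal T]=\mathbb 1(k=\tilde k)\,w_k^{\mathrm{dist}(i,j)}. \tag{4}$$

**Proof of Lemma 1.** Direct inversion gives
$$\Sigma_e^{-1}-I=\frac1\tau\Big(I-\frac{1+\tau}{\tau+|e|}J\Big).$$
Summing over stars yields (1).

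Put $x_j=r^{\mathrm{dist}(j,k)}$. If $a$ is the member of $e$ closest to $k$, then $x_e$ is $x_a$ times column $a$ of $\Sigma_e$. So $(\Sigma_e^{-1}-I)x_e$ equals $0$ at $a$ and $-x_i$ at every other $i\in e$. Each $i\ne k$ fails to be the closest member in exactly one star, and $k$ never fails. ∎

**Proof of Lemma 2.** Let $\sigma$ be a field on $\mathcal T$ with covariance $w^{\mathrm{dist}}$. Conditionally on $\mathcal T$, let $\xi_i$ be the $L^2$ projection of $\sigma(i)$ onto
$$\bigcap_R\overline{\mathrm{span}}\{\sigma(j):\mathrm{dist}(o,j)\ge R\}.$$
This space does not depend on $o$. Such linear predictors go back to Evans et al. (2000). When $r=w$, Lemma 1 shows that $(H_\tau\sigma)_i$ is orthogonal to every $\sigma(j)$ with $j\ne i$. Projecting gives $H_\tau\xi=0$.

Projections depend only on covariances. We may therefore compute them in a Gaussian Markov chain with a standard normal variable at each node and each star, and correlation $\sqrt w$ across each incidence. An observation of precision $x$ about a child has precision $h(x)$ about its parent, and precisions from different children add. Thus the prediction error from depth $R$ is $1/(1+\gamma_o^R)$. Letting $R\to\infty$, we have
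$$H_\tau\xi=0\ \text{ when }r=w,\qquad \langle\xi,\xi\rangle=\langle\xi,\sigma\rangle=q(w). \tag{5}$$

Let $V$ be a star or the set of neighbours of $o$. Let $\Sigma_V$ be the covariance of $\sigma$ on $V$, and compute $\gamma_j$ on the branch beyond $j\in V$. The same Gaussian calculation gives
$$\mathrm{Cov}(\xi_V\mid\mathcal T)=\Sigma_V\big(\Sigma_V+\mathrm{diag}(1/\gamma_j)\big)^{-1}\Sigma_V, \tag{6}$$
read by continuity if some $\gamma_j=0$.

Since $h$ is bounded, $\mathbb E[\gamma_o\mid\theta(o)]=\theta(o)\bar\gamma$ with $\bar\gamma<\infty$. As $h(x)<wx$ for $x>0$, the recursion gives $\bar\gamma<cw^2\bar\gamma$ unless $\bar\gamma=0$. This proves the first claim.

For the second, set $U_R=(cw)^{-R}\sum_{\mathrm{dist}(o,j)=R}\theta(j)\sigma(j)$, and condition on $\theta(o)=\theta$. Then $\mathbb EU_R\sigma(o)=\theta$. Split pairs of depth-$R$ nodes according to whether they descend from different stars, from different children of one star, or from one child. This gives $\mathbb EU_R^2=\theta^2+b_R\theta$, where
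$$b_0=0,\qquad b_R=\frac{d\,\mathbb E\theta^3}{cw}+\frac{\mathbb E\theta^3/\Phi+b_{R-1}}{cw^2}\le b .$$
The predictor $U_R/(\theta(o)+b)$ therefore has mean squared error at most $1-\mathbb E[\theta/(\theta+b)]$. ∎

**Proof of Lemma 3.** We first remove the squares by enlarging the space. Let $p=T+1$. Let $\Lambda_l$ be the $p\times p$ matrix whose only nonzero entries are $\Lambda_l(0,l)=\Lambda_l(l,0)=\sqrt r$, and set $\Xi_l=\begin{pmatrix}I&\Lambda_l\\ \Lambda_l&I\end{pmatrix}$. For $u\in(\mathbb R^p)^n$, define
$$\mathbf H(u)=\sum_i|u_i|^2+\sum_l\sum_{\text{edges }ij\text{ of layer }l}\binom{u_i}{u_j}'(\Xi_l^{-1}-I)\binom{u_i}{u_j},\qquad \boldsymbol\Omega(u)=\sum_{l,i,j}\Omega_l(i,j)\,u_i'\Lambda_lu_j .$$

Write $u_m=(x_m,y_{m,1},\dots,y_{m,T})$, and attach $y_{m,l}$ to the star of $m$ in layer $l$. Then
$$\mathbf H(u)=\|x\|^2+\sum_e\Big[y_e^2+\sum_{i\in e}\Big(\frac{(x_i-\sqrt r\,y_e)^2}{1-r}-x_i^2\Big)\Big].$$
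At the minimizer $y_e=\sqrt r\sum_{i\in e}x_i/(1-r+r|e|)$, this equals $x'H_\tau x$. This choice is bounded when $x$ is bounded. Also, whp $\|y\|_1\le\sum_i\deg_G(i)|x_i|\le C\sqrt n\|x\|$. Hence
$$\mathbf H(u)=x'H_\tau x,\qquad |\boldsymbol\Omega(u)|\le C\|\Pi x\|\,\|x\|. \tag{7}$$
Lemma 5 in Appendix B now proves the claim, with error $\delta n$, for vectors whose entries are bounded by any fixed constant.

For a general $x$, scale so that $\|x\|^2=n$. Order the nodes by $|x_i|$. Call an incidence $j\in e$ *minor* if $j$ is not the top member of $e$. Let $U_t=\{i:|x_i|>t\}$, and take $\alpha$ from Lemma 6. For $t\ge M_0:=\max(\alpha^{-1/2},1/\delta)$, integrating that lemma over level sets gives
$$\sum_{(j,e)\text{ minor},\ j\in U_t}x_j^2\le(1+\delta)\sum_{j\in U_t}x_j^2. \tag{8}$$

By Cauchy–Schwarz, whp the stars meeting $U_t$ have total size at most $C\sqrt{n|U_t|}\le Cn/t$. Set $M_k=CM_{k-1}^2/\delta$. By (8), there is $k\le\lceil2/\delta\rceil$ for which the minor incidences with $M_{k-1}<|x_j|\le M_k$ contribute at most $\delta n$. With $U=U_{M_k}$, it follows that
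$$\sum_{e:\,e\cap U\ne\emptyset}\ \sum_{j\in e\setminus U}x_j^2\le2\delta n. \tag{9}$$

Let $\bar x$ be $x$ with its entries on $U$ set to zero. We have
$$x_e'\Sigma_e^{-1}x_e\ge\max_{i\in e}x_i^2,\qquad \bar x_e'(\Sigma_e^{-1}-I)\bar x_e\le|\bar x_e|^2/\tau .$$
Apply these to the stars meeting $U$. Then (1), (8) and (9) give $x'H_\tau x\ge\bar x'H_\tau\bar x-C\delta n$. Finally, $\|\Pi(x-\bar x)\|\le C\sqrt n/M_k\le C\delta\sqrt n$. The bounded case applies to $\bar x$, and $\delta$ is arbitrary. ∎

**Proof of Theorems 1 and 2.** As in Dong and McKenzie (2026b), we find eigenvectors on the limiting tree and transfer them to the network.

*Step 1: at most one nonpositive direction.* Fix $\sigma=\sigma_k$ and $w=w_k$. Put $\|f\|_D^2=\mathbb ED_\tau(o,o)f_o^2$. These norms are equivalent for different $\tau$. Let $\mathcal H$ consist of the functions of finite norm for which, given $\mathcal T$, the value $f_o$ lies in the closed span of the $\sigma(j)$.

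The operator $\mathcal L=D_\tau^{-1}W_\tau$ is a self-adjoint contraction on $\mathcal H$. Write
$$\mathfrak h_r(f)=\langle f,H_\tau f\rangle=\tau^{-1}\langle f,(I-\mathcal L/r)f\rangle_D .$$
By (4), this space and these operators depend on the model only through $w$.

Lemma 4 and the construction in (7) show that, for every tame $g$ (defined in Appendix B),
$$\langle f,g\rangle^2\le C_g\Big(\mathfrak h_r(f)+C\|f\|_D\max_{\tilde k}|\langle f,\theta\sigma_{\tilde k}\rangle|\Big).$$
This holds for bounded local $f$, and by density for all $f$ of finite norm. On $\mathcal H$, only $\tilde k=k$ contributes. Tame functions are dense, so $\mathfrak h_r(f)>0$ for every nonzero $f\in\mathcal H$ with $\langle f,\theta\sigma\rangle=0$.

Consequently, the spectral subspace of $\mathcal L$ for $[r,1]$ has dimension at most one. If it is nontrivial, it is not $D$-orthogonal to $D_\tau^{-1}\theta\sigma$.

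*Step 2: an eigenvalue emerges at $r=w$.* Let $w<1$ and $cw^2>1$. By (5) and Step 1, $\mathfrak h_w$ is nonnegative and its kernel is $\mathbb R\xi$.

The derivatives of $\Sigma_e^{-1}$ in $r$ are bounded uniformly in $|e|$, locally in $r\in(0,1)$. So $\mathfrak h_r$ is a smooth family of bounded forms. Differentiating (1), and using (6) and the Sherman–Morrison formula, gives
$$v(w):=\partial_r\mathfrak h_r(\xi)\big|_{r=w}=\mathbb E\sum_{e\ni o}\frac1{|e|}\sum_{i\ne j\in e}\frac{w\alpha_i\alpha_j}{1+w\sum_{m\in e}\alpha_m},\qquad\alpha_j=\frac{h(\gamma_j)}w .$$
The branches of a star are independent given their $\theta$ values, and $q(w)>0$. Hence $v(w)>0$. Since $h(\gamma_j)$ increases with $w$, the stars of size two show that $v$ is locally bounded away from zero.

Therefore, for $r=w-t$ with small $t>0$, the operator $\mathcal L$ has an eigenvalue at least $r+t/C$. This holds locally uniformly in $w$. Call the eigenfunction $f_t$, and scale it so that $\|f_t\|_D=\|\xi\|_D$.

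*Step 3: $f_t\to\pm\xi$ as $t\downarrow0$.* The function $f_t$ minimizes $\mathfrak h_{w-t}$ on its sphere, so
$$\mathfrak h_{w-t}(f_t)\le-vt+O(t^2). \tag{10}$$
Thus $\mathfrak h_w(f_t)=O(t)$. Along any weakly convergent subsequence, it follows that $f_t=a\xi+\eta_t$ with $|a|\le1$ and $\eta_t\to0$ weakly. Since $\xi$ is in the kernel of $\mathfrak h_w$,
$$\mathfrak h_{w-t}(f_t)=-a^2vt+\mathfrak h_{w-t}(\eta_t)+o(t).$$

Fix a small $t_1$. For $t\le t_1$, Taylor expansion and $\mathfrak h_w\ge0$ give
$$\mathfrak h_{w-t}(\eta_t)\ge\frac t{t_1}\mathfrak h_{w-t_1}(\eta_t)-Ctt_1 .$$
The form $\mathfrak h_{w-t_1}$ is nonnegative up to rank one, so $\liminf_t\mathfrak h_{w-t_1}(\eta_t)\ge0$. Comparing with (10) gives $(1-a^2)v\le Ct_1$. Hence $a^2=1$, and the convergence is strong. By (5),
$$\langle f_t,\sigma\rangle^2/\langle f_t,f_t\rangle\to q(w). \tag{11}$$

*Step 4: dependence on $w$.* Let $\nu_w$ be the spectral measure of $\mathcal L$ at $D_\tau^{-1}\theta\sigma$. It is defined for every $w\in[0,1]$, since each such value occurs in a two-community model. Its $m$-th moment is
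$$\mathbb E\sum_j\theta(o)\,(\mathcal L^mD_\tau^{-1})(o,j)\,\theta(j)\,w^{\mathrm{dist}(o,j)},$$
a polynomial in $w$ with nonnegative coefficients. The top $\varrho(\tau,w)$ of its support is therefore the limit of the $2m$-th roots of its even moments. In particular, $\log\varrho$ is nondecreasing and convex in $\log w$.

Suppose $cr^2>1$. Steps 1 and 2 give $\varrho(\tau,r)=r$, and $\varrho(\tau,w)>r$ for $w$ slightly above $r$. Hence $\varrho\le r$ on $[0,r]$, and $\varrho$ is strictly increasing on $[r,1]$. By Step 1, the only possible mass of $\nu_w$ above $r$ is an atom at $\varrho(\tau,w)$.

*Step 5: the finite network.* Applying Lemma 3 on the kernel of $\Pi$ gives the bound on $\lambda_{K+1}$.

Use the inner product given by $D_\tau$, and set $a_k=n^{-1/2}D_\tau^{-1}\Theta\sigma_k$. By convergence of moments and (4), the joint spectral measure of $a_1,\dots,a_K$ converges to $\mathrm{diag}(\nu_{w_k})$.

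Fix $b>r$ different from all the $\varrho(\tau,w_k)$, and let $m$ of these exceed $b$. Let $V$ be the span of the eigenvectors of $D_\tau^{-1}W_\tau$ with eigenvalue above $b$. The Gram matrix of the projections of the $a_k$ onto $V$ converges to a diagonal matrix of rank $m$. Hence $\dim V\ge m$ whp.

If $\dim V>m$, choose a $D_\tau$-unit vector $x\in V$ orthogonal to $a_1,\dots,a_m$. Then $\Pi x\to0$, while $x'H_\tau x\le-(b/r-1)/\tau$. This contradicts Lemma 3. So $\dim V=m$ whp, which proves Theorem 1.

Now take $w_k=w$ as in Theorem 2. Theorem 1(a) excludes the grid points $\tau\le\tau_k^*$. Step 2 then gives $\hat\tau_k\in(\tau_k^*,\tau_k^*+C\varepsilon]$ whp. At each grid point of this interval, $\lambda_k$ is isolated, by Theorem 1 and the simplicity of $w_k$.

Approximate $f_t$ by a bounded local function and evaluate it on the network. The result is an approximate eigenvector with arbitrarily small residual, so it is arbitrarily close in angle to $z_k$. Equation (11) completes the proof. All choices depended on the model only through $w$. ∎

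**Proof of Theorem 3.** The upper bound is Theorem 2 if $cw^2>1$, and it is trivial otherwise. It remains to construct the model for the lower bound.

*Step 1: the model.* Take $m$ independent pairs of uniform signs with correlation $\sqrt w$, and sum each coordinate. Let $\pi_0$ be the law of one sum. Let $k(a,b)$ be the joint density of the two sums with respect to $\pi_0\otimes\pi_0$. This kernel has orthonormal eigenfunctions $\varphi_0,\dots,\varphi_m$, the Krawtchouk polynomials, with eigenvalues $w^{j/2}$. Here $\varphi_0=1$ and $\varphi_1(a)=a/\sqrt m$.

For $T=1$, take $\pi=\pi_0$ and $B_1=k$. For $T\ge2$, take labels $a=(a_0,\dots,a_T)$ and
$$\pi=\pi_0^{\otimes(T+1)},\qquad B_l(a,b)=k(a_0,b_l)\,k(a_l,b_0).$$
The matrices $B_l$ are symmetric, and $B_l\pi=\mathbf 1$.

The operator $P_l$ maps $\varphi_i(a_0)\varphi_j(a_l)$ to $w^{(i+j)/2}\varphi_j(a_0)\varphi_i(a_l)$. It annihilates every basis product involving another coordinate. So the nonzero eigenvalues of $P$ are $w^i$ for $i\ge0$, and $w^{i+j}/T$ for $i\ge0$, $j\ge1$. In both cases the model lies in $\mathfrak M(w)$, with $\phi_2(a)=a_0/\sqrt m$. Write $\sigma=\sigma_2$.

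*Step 2: reduction to a tree.* We adapt the argument of Mossel et al. (2015). If the radius-$2R$ ball around $i$ in $G$ is a tree, let $\hat\sigma(i)$ be the conditional mean of $\sigma(i)$ given the labels at depth $2R$, computed in the Markov chain on that tree. Otherwise set $\hat\sigma(i)=0$.

Condition on all layers, on all the $\theta(j)$, and on the labels at distance at least $2R$ from node 1. The posterior of the remaining labels is the tree posterior multiplied by factors from absent edges. For an interior node $i$ with proposed label $a$, the logarithm of that factor is
$$-d\,\theta(i)\sum_l\frac1n\sum_j\theta(j)B_l(a,\ell(j))+o(1)=-Td\,\theta(i)+o(1).$$
The limit does not depend on $a$, and the size of the ball is bounded in probability. So the posterior mean of $\sigma(1)$ is $\hat\sigma(1)+o(1)$.

Let $\Delta=\sigma-\hat\sigma$ and $V_{ij}=\mathbb E[\Delta_i\Delta_j\mid\{A_l\},\Theta]$. The balls around nodes 1 and 2 are disjoint whp, and then $\Delta_2$ is fixed by the conditioning above. Since $\Delta$ is bounded, $\mathbb EV_{12}^2\to0$. For any estimator scaled so that $\|z\|^2=n$,
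$$n^{-2}\,\mathbb E(z'\Delta)^2\le n^{-1}\mathbb E\|V\|_F\to0 .$$
Cauchy–Schwarz and local convergence now give
$$\cos^2(z,\sigma)\le\mathbb E\hat\sigma(o)^2+o(1). \tag{12}$$

*Step 3: the tree problem.* Suppose $T\ge2$. Form a graph on the label coordinates, joining coordinate $0$ of $i$ to coordinate $l$ of $j$ whenever $ij$ is an edge of layer $l$. On a tree, the joint law of the labels factorizes over the components of this graph.

The component containing coordinate $0$ of the root is the incidence tree of nodes and stars of $\mathcal T$, with kernel $k$ on each edge. For $T=1$ the whole tree has this form. Hence $\hat\sigma(o)$ is the conditional mean of $\sigma(o)$ given the values $\sigma_\partial$ at depth $R$ of $\mathcal T$.

Fix this finite tree. The vector $(\sigma(o),\sigma_\partial)$ is distributed as $m^{-1/2}$ times a sum of $m$ independent sign vectors. These have full support on the cube and covariance $w^{\mathrm{dist}}$. Spread each lattice point uniformly over its cell. By the multivariate lattice local limit theorem, the result converges in total variation to the Gaussian vector with the same covariance.

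Spreading does not change the information in $\sigma_\partial$, and it moves $\sigma(o)$ by $O(m^{-1/2})$. The minimum mean squared error for a bounded target is continuous in total variation. Truncating $\sigma(o)$ has a uniformly small effect, because its fourth moment is at most 3. Thus the minimum mean squared error tends to its Gaussian value $1/(1+\gamma_o^R)$. Dominated convergence gives
$$\lim_{R\to\infty}\lim_{m\to\infty}\mathbb E\hat\sigma(o)^2=q(w).$$
Choose $R$, and then $m$, large in (12). ∎

**Proof of Corollary 1.** Take $m=1$ above. For a symmetric binary Markov chain on a tree, the mutual information between the root and a finite set of nodes is at most the sum of their squared correlations with the root (Evans et al., 2000). The expected sum at depth $R$ is $(cw^2)^R/\Phi$. By Pinsker's inequality, $\mathbb E\hat\sigma(o)^2\to0$ as $R\to\infty$ when $cw^2<1$. Now apply (12). The converse follows from Theorem 2 and Lemma 2. ∎

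**Proof of Theorem 4.** Write $\sigma=\sigma_k$ and $H=H_{\tau_k^*}$. By Lemma 1 and (4), the field $H\sigma$ has covariance $H$ given $\mathcal T$.

The residual of linear prediction from depth $R$ is $\sum_{j\in B}H_B^{-1}(o,j)(H\sigma)_j$, where $H_B$ is the principal submatrix on the ball $B$ of radius $R-1$. Indeed, this expression is orthogonal to all values outside $B$, and it differs from $\sigma(o)$ by a combination of them.

On the network, define $v_i$ by this formula when the radius-$R$ ball around $i$ is a hypertree of size at most $N$. Otherwise set $v_i=0$. Then $v$ is bounded, and $v=FH\sigma$ for a matrix $F$ with $\|FHF'\|\le C_{R,N}$. The local function $\sigma-v$ tends to $\xi$ in $L^2$ as $N\to\infty$ and then $R\to\infty$. By (5) and Cauchy–Schwarz, it suffices to show that $z'v=o(n)$.

Obtain $M_\Delta$ from $M$ by setting to zero the rows and columns of nodes whose ball, of twice the range of $M$, has size above $\Delta$. Let $Y$ be a polynomial in $M_\Delta$ that closely approximates $M_\Delta(M_\Delta^2+\eta^2I)^{-1}$. Then
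$$\|I-MY\|_F\le\|I-M_\Delta Y\|_F+\|M-M_\Delta\|_F/\eta .$$
As $\Delta\to\infty$, both the rank and the squared Frobenius norm of $M-M_\Delta$ become negligible relative to $n$. By the assumption on small eigenvalues, $n^{-1}\|I-MY\|_F^2$ can be made arbitrarily small by choosing $\eta$, then $\Delta$, then the polynomial.

The covariance formula and local convergence give
$$n^{-1}\|(I-MY)v\|^2\le C_{R,N}\,n^{-1}\|I-MY\|_F^2+o(1).$$
Also $|z'MYv|\le\|Mz\|_1\|Yv\|_\infty=o(n)$. Hence $z'v=o(n)$. ∎

**Proof of Corollary 2.** Asymptotic equality in Cauchy–Schwarz makes $\pm\sqrt q\,z$ arbitrarily close to $\sigma-v$ in normalized $\ell_2$ distance. Whp $\|Mx\|_1\le C\sqrt n\|x\|$ for all $x$. It follows that $M\xi=0$ on $\mathcal T$.

Prescribe any list of sizes, each at least two, for the stars at the root. With positive probability this list occurs and every neighbour $j$ has $\gamma_j>0$. By (6), the variables $\xi_j$ at these neighbours are then linearly independent. Comparing $(M\xi)_o=0$ with $(H_\tau\xi)_o=0$ at $\tau=\tau_k^*$ gives
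$$g(|e|)(\tau+|e|)=\frac{\mu(1+\tau)\big(s+D^g(o,o)\big)^{2\beta}}{D_\tau(o,o)}\qquad\text{for every }e\ni o .$$

Using two stars shows that the left side is a constant $\kappa$. Then $\mu(1+\tau)(s+x)^{2\beta}=\kappa\tau+x$ for an unbounded set of values $x=D^g(o,o)$. This forces $\beta=1/2$ and $s=\kappa\tau$. ∎

**Proof of Corollary 3.** The first claim is Theorem 1 on a finite grid. For the second, choose $w<1$ with $c^{-1/2}<w\le w_K$. For small $\varepsilon$, Steps 2 and 4 in the proof of Theorems 1 and 2 give a grid point with $cr^2>1$ and $\varrho(\tau,w_K)\ge\varrho(\tau,w)>r+\varepsilon$. Apply Theorem 1(b). ∎

## Appendix B. Three useful lemmas

For a bounded local $\mathbb R^p$-valued function $f$, let $\mathbf H[f]$ and $\boldsymbol\Omega[f]$ be the limits of $\mathbf H(f)/n$ and $\boldsymbol\Omega(f)/n$. Call a bounded local function *tame* if it vanishes unless all degrees in its ball are below some constant.

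**Lemma 4.** We have $\mathbf H[f]+\boldsymbol\Omega[f]\ge0$. For every tame $g$ there is $C_g$, independent of $f$, such that
$$\langle f,g\rangle^2\le C_g\big(\mathbf H[f]+\boldsymbol\Omega[f]\big).$$

**Proof.** We identify the form as a Fisher information. Let $\psi_l$ be the density of $N(0,\Xi_l)$ with respect to $N(0,I_{2p})$. Since $\|\Lambda_l\|<1$, the product of $\psi_l$ with any polynomial is square integrable.

Build an auxiliary network as follows. Give each node an additional independent mark $X_i\sim N(0,I_p)$. Join $i<j$ in layer $l$ by $\mathrm{Poisson}(\Omega_l(i,j)\psi_l(X_i,X_j))$ edges. The function $\psi_l(x,\cdot)$ has Gaussian mean one. So, after the new marks are erased, the balls around nodes 1 and 2 have the same independent limits as in $G$, even conditionally on $X_1$ and $X_2$.

Given the auxiliary network and the $t_i$, the density of $X$ is proportional to
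$$\exp\big(-\tfrac12\mathbf H(X)-V(X)\big),\qquad V(X)=\sum_l\sum_{i<j}\Omega_l(i,j)\psi_l(X_i,X_j).$$
Evaluate $f$ on this network, and let $\partial$ denote differentiation in $X$ in the direction $f$. Let $\mathcal S$ be $\partial$ of the log density. The integrability above justifies integration by parts, which gives
$$\mathbb E\mathcal S^2=\mathbb E[\mathbf H(f)+\partial^2V].$$

Under the standard Gaussian law, the second derivatives of $\psi_l$ in one argument have mean zero, and the mixed derivative has mean $\Lambda_l$. The local limit and dominated convergence yield
$$n^{-1}\mathbb E\mathcal S^2\to\mathbf H[f]+\boldsymbol\Omega[f].$$

Next let $U=\sum_ig_i'\sin(X_i)$, with the sine taken coordinatewise. Since $g$ is tame, changing one edge or one mark changes $U$ by a bounded amount. Degrees have bounded second moments, so the Efron–Stein inequality gives $\mathrm{Var}\,U\le C_gn$. Integration by parts gives
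$$n^{-1}\mathrm{Cov}(\mathcal S,U)=-n^{-1}\mathbb E\,\partial U\to-e^{-1/2}\langle f,g\rangle .$$
Cauchy–Schwarz completes the proof. ∎

The next lemma extends positivity from local functions to all bounded vectors. Its proof is an entropy argument in the spirit of Backhausz and Szegedy (2019) and Austin (2025). The conditioning on local types follows Bordenave and Caputo (2015).

**Lemma 5.** For every $\delta>0$, whp $\mathbf H(u)+\boldsymbol\Omega(u)\ge-\delta n$ for all $u$ with $\max_i|u_i|\le1$.

**Proof.** Changing $\eta n$ edges changes $\mathbf H(u)$ by $O(\eta n)$. We may therefore round $\theta$ to finitely many values. We may also replace the edges by Poisson multi-edges, with loops at half rate.

*Step 1: types and colours.* Order the half-edges at each node at random. A configuration then has probability proportional to
$$\prod_{\text{edges}}\Omega_l(i,j)\Big/\prod_i\deg(i)!\,.$$
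For a half-edge $a$ at node $i$, with partner $\bar a$, let $m_0(a)$ record $t_i$ and the layer of $a$. Let $m_{k+1}(a)$ record $m_0(a)$ and the multiset of values $m_k(\bar b)$ over the other half-edges $b$ at $i$.

The *colour* of $a$ is $\chi=(m_R(a),m_R(\bar a))$, and $\bar\chi$ denotes the reversed pair. The *$R$-type* of $i$ consists of $t_i$ and the multiset of all $m_R(\bar a)$ at $i$. It determines how many half-edges of each colour $i$ has.

Rematching half-edges of colour $\chi$ with those of colour $\bar\chi$ preserves every $m_k$ with $k\le R$, by induction on $k$. It also preserves the probability. Hence, given the marks and colours, these matchings are independent and uniform.

Call $v$ *$R$-centred* if $\max_i|v_i|\le2$ and $v$ sums to zero on each $R$-type. Steps 2 and 3 prove that, for each sufficiently large $R$, whp
$$\mathbf H(v)\ge-\delta n/2\qquad\text{for all $R$-centred }v. \tag{13}$$

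*Step 2: a Gaussian field.* Delete the edges having an endpoint of degree above a large constant $\Delta$. On the remaining graph, let $Q$ be the matrix of the form $\mathbf H+s\|\cdot\|^2$, with $s>0$ small. For (13) it suffices to show that, with $\Delta$ and $s$ fixed, $v'Qv/n$ exceeds any prescribed negative number. Constants may now depend on $\Delta$ and $s$.

On a finite tree, $\mathbf H$ is the precision form of a Gaussian Markov chain. So the lift $\tilde Q$ to the universal cover satisfies $sI\preceq\tilde Q\preceq CI$. Let $\Gamma_i$ and $\Gamma_e$ be the blocks of $\tilde\Gamma=\tilde Q^{-1}$ at a node $i$ and at an edge $e$. Taking Schur complements along the branches gives
$$y'Qy=\sum_ey_e'\Gamma_e^{-1}y_e-\sum_i(\deg i-1)\,y_i'\Gamma_i^{-1}y_i. \tag{14}$$
We also have
$$\sum_i\mathrm{tr}(\log\tilde\Gamma)_{ii}=\sum_e\log\det\Gamma_e-\sum_i(\deg i-1)\log\det\Gamma_i. \tag{15}$$
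Indeed, by (14) on the cover, both sides of (15) have derivative $-\sum_i\mathrm{tr}\,\Gamma_i$ in $s$. Their difference vanishes as $s\to\infty$.

On the finite graph, define $\Gamma$ by applying $\lambda\mapsto1/\max(\lambda,s)$ to $Q$. Uniform polynomial approximation has two consequences.

- Outside $o(n)$ nodes and edges, the blocks of $\Gamma$ and $\log\Gamma$ agree with those on the cover up to $o(1)$.
- There are blocks $\hat\Gamma_i$ and $\hat\Gamma_\chi$, determined by type and colour, that approximate $\Gamma_i$ and $\Gamma_e$ uniformly as $R\to\infty$.

Let $p_i$ and $p_e$ be the centred Gaussian densities with covariances $\Gamma_i$ and $\Gamma_e$, and put $\psi_e=p_e/(p_ip_j)$. Define $\hat p_i$ and $\psi_\chi$ in the same way from the approximating blocks. Let $Y\sim N(tv,\Gamma)$ with $0<t\le1/2$. Equations (14) and (15) give, uniformly in $v$,
$$\mathbb E\sum_e\log\psi_e(Y_e)-\mathrm{KL}\big(Y\,\big\|\textstyle\bigotimes_ip_i\big)=-\dfrac{t^2}2\,v'Qv+o(n). \tag{16}$$

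*Step 3: a first moment bound.* Keep finitely many colours of positive limiting frequency, closed under reversal and covering all but $t^4n$ edges. For these colours, let $\zeta_\chi$ be $\log\psi_\chi$ with both arguments rounded to a fine grid inside a large cube, and zero outside the cube.

A Gaussian integral shows that $\psi_\chi$ has mean $\exp(a'F_\chi b)$ when its arguments are drawn independently from its two marginals shifted by $a$ and $b$. Here $F_\chi$ is a matrix with $\|F_\chi\|\le C$. All the covariances range over a compact set. We can therefore choose the cube and grid, and then any large $R$, so that both of the following hold.

- Replacing $\log\psi_e$ by $\zeta_\chi$, dropping the other colours, and replacing $p_i$ by $\hat p_i$ changes (16) by at most $Ct^4n$.
- If $i$ and $j$ carry half-edges of colours $\chi$ and $\bar\chi$, and $|a|,|b|\le1$, then $e^{\zeta_\chi}$ has mean at most $\exp(a'F_\chi b)+t^4$ under $N(a,\Gamma_i)\otimes N(b,\Gamma_j)$.

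Choose one colour from each pair $\{\chi,\bar\chi\}$, and let $n_\chi$ be its number of edges. Let $E_\chi(y)$ be the average of $e^{\zeta_\chi(y_i,y_j)}$ over all pairs of half-edges of colours $\chi$ and $\bar\chi$, matched or not. Define
$$\mathcal W=\int\prod_\chi\Big[E_\chi(y)^{-n_\chi}\prod_{e\text{ of colour }\chi}e^{\zeta_\chi(y_e)}\Big]\prod_i\hat p_i(y_i)\,dy .$$

Fix $y$, and list a uniform matching in random order. Its sequence of pairs of grid cells is distributed as independent draws from the two empirical distributions, conditioned to reproduce those distributions. When $\chi=\bar\chi$, the conditioning is on the pooled distribution. By the method of types, the conditioning event has probability at least $n^{-O(1)}$. Thus $\mathbb E\mathcal W\le n^{O(1)}$, and $\log\mathcal W\le O(\log n)$ whp.

The quantity $\mathcal W$ does not depend on $v$. The Gibbs variational inequality, (16) and Jensen's inequality therefore give, simultaneously for all $v$,
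$$-\frac{t^2}2v'Qv\le\sum_\chi n_\chi\log\mathbb EE_\chi(Y)+Ct^4n+o(n).$$

The rows of $\Gamma$ have bounded $\ell_2$ norm, so almost all pairs $(Y_i,Y_j)$ are asymptotically independent. An $R$-centred $v$ has mean zero over the half-edges of each colour. Hence
$$\mathbb EE_\chi(Y)\le\operatorname*{avg}_{i,j}\exp(t^2v_i'F_\chi v_j)+t^4+o(1)\le1+Ct^4+o(1).$$
It follows that $v'Qv\ge-Ct^2n$. Taking $t$ small proves (13).

*Step 4: general vectors.* Let $u^R$ be the average of $u$ over each $R$-type. These partitions are nested. So among any $N$ consecutive large values of $R$, one has $\|u^{R+1}-u^R\|^2\le n/N$. The vector $v=u-u^R$ is $R$-centred, and $\boldsymbol\Omega(u)=\boldsymbol\Omega(u^R)$.

The matrix of $\mathbf H$ maps $u^R$ to a vector that is constant on $(R+1)$-types and has norm at most $C\sqrt n$. The cross term between $u^R$ and $v$ is therefore at most $Cn/\sqrt N$ in absolute value.

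Finally, the degree-weighted empirical law of the $(R+1)$-types converges in total variation. Lemma 4 then gives $\mathbf H(u^R)+\boldsymbol\Omega(u^R)\ge-o(n)$, uniformly in $u$. Combine this with (13), and take $N$ large. ∎

**Lemma 6.** For every $\delta\in(0,1)$ there is $\alpha>0$ such that whp
$$\sum_e(|e\cap U|-1)_+\le(1+\delta)|U|\qquad\text{for all }U\subset[n]\text{ with }|U|\le\alpha n,$$
where the sum runs over stars.

**Proof.** Put $\eta=\delta/8$. The probability that some set of $s\le4\alpha n$ nodes spans more than $(1+\eta)s$ edges of $G$ is at most $\sum_s[C(s/n)^\eta]^s$. This tends to zero for small $\alpha$. Assume there is no such set.

Suppose that $U$ violates the claim. Then at most $3|U|$ stars already witness the violation. Their incidence graph $F$ with $U$ has more than $|V(F)|+\delta|U|$ edges.

Map each star to its centre. This maps $F$ into the subgraph of $G$ induced on a set $V$ of at most $4|U|$ nodes. The map is injective on the edges at each vertex, and each edge has at most two preimages.

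Apply the density bound to each component of the induced subgraph. After at most $\eta|V|$ edges are deleted, each component has at most one cycle. The remaining edges can then be oriented with out-degree at most one, and this orientation lifts to $F$. So $F$ has at most $|V(F)|+2\eta|V|\le|V(F)|+\delta|U|$ edges, a contradiction. ∎

## References

Ali, H. T., Couillet, R. (2018). Improved spectral community detection in large heterogeneous networks. *J. Mach. Learn. Res.* 18.

Austin, T. (2025). Annealed almost periodic entropy. arXiv preprint.

Backhausz, Á., Szegedy, B. (2019). On the almost eigenvectors of random regular graphs. *Ann. Probab.* 47.

Bollobás, B., Janson, S., Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31.

Bordenave, C., Caputo, P. (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* 163.

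Dall'Amico, L., Couillet, R., Tremblay, N. (2020). Optimal Laplacian regularization for sparse spectral community detection. *ICASSP*. arXiv:1912.01419.

Dong, D., McKenzie, T. (2026a). The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.

Dong, D., McKenzie, T. (2026b). Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.

Evans, W., Kenyon, C., Peres, Y., Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.

Fernandez V, M., Stephan, L., Zhu, Y. (2026). Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

Florescu, L., Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Ke, Z. T., Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Lei, J., Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.

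Lei, J., Zhang, A. R., Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* 52.

Li, J., Schaub, M. T., Peel, L. (2026). Higher order trade-offs in hypergraph community detection. arXiv:2601.10502.

Mossel, E., Neeman, J., Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16.

Qin, T., Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS*.

Qing, H. (2024). Community detection in multi-layer networks by regularized debiased spectral clustering. arXiv:2409.07956.

Saade, A., Krzakala, F., Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.

Stephan, L., Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. *COLT*. arXiv:2304.02077.

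Stephan, L., Zhu, Y. (2025). Community detection with the Bethe-Hessian. *COLT*. arXiv:2411.02835.

Zhang, A. Y., Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.

Zhang, Y., Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. *NeurIPS*.
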